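# Asymptotically exact lower bounds of the qualitative-quantitative discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Zhou (2021) introduced the qualitative-quantitative discrepancy (QQD) and bounded it from below over U-type designs. Their general bound becomes uninformative as the run size grows. In this paper, a new lower bound is derived from the fractional powers of the kernel. It is never smaller than theirs, and it is strictly larger for every unsaturated design. As the number of factors grows, it is asymptotically exact for all run sizes below an explicit entropy threshold. For Latin hypercube designs with $q$ factors, it determines the minimum discrepancy up to a factor $1+o(1)$ for all $n\le 1.4^q$, whereas the earlier bound is negative from $n=2(9/8)^q$ on. The base $1.4$ cannot be replaced by $1.84$. The asymptotic number of runs needed for a prescribed uniformity follows. In addition, the balance pattern bound is extended to arbitrary numbers of levels, which gives an infinite family of uniform designs.

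## 1. Introduction

Computer experiments often involve both qualitative and quantitative factors, and the marginally coupled designs of Deng, Hung and Lin (2015) are a standard choice for them. To compare such designs, Zhang, Yang and Zhou (2021) combined the discrete discrepancy with the wrap-around $L_2$-discrepancy (WD) of Hickernell (1998). Their Theorem 3 gives a lower bound $LB_1$ of the squared QQD for all U-type designs. Their Theorem 5 gives a bound $LB_2$ when the quantitative factors have two levels.

The bound $LB_1$ comes from the arithmetic-geometric mean inequality, as do the bounds of Fang, Tang and Yin (2005) and Zhou and Ning (2008) for the WD. It is attained only when the kernel takes the same value on all pairs of runs. Point sets of this kind were recently studied by Bilyk, Nagel and Ruohoniemi (2026) and Nagel (2026), and they need many factors relative to the run size. Otherwise $LB_1$ may say nothing. For example, for 16 runs, one two-level qualitative factor and two Latin hypercube columns, $LB_1=-0.0057$.

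Other bounds address particular situations. See Chatterjee, Li and Qin (2012) for factors with few levels, Boyvalenkov et al. (2017) for kernels depending only on the Hamming distance, and Nagel (2025) for designs meeting every line of the grid exactly once. Bounds of Roth's type give the order in $n$ for a fixed dimension (Hinrichs, Kritzinger and Pillichshammer, 2021), up to constants depending on the dimension. In high dimension, the argument of Dick, Hinrichs and Pillichshammer (2020) keeps only the diagonal of the kernel matrix, and for the QQD this is weaker than $LB_1$.

We give a bound $LB_3\ge LB_1$ for arbitrary mixed levels. It determines the minimum QQD asymptotically in a range of run sizes exponentially larger than the range in which $LB_1$ is informative. The proof writes powers of the kernel as squares of positive definite kernels. Such squares were used for quadrature by Vybíral (2020) and Krieg and Vybíral (2023). We combine them with a form of the frame potential inequality of Casazza et al. (2006), which refines the bound of Welch (1974) by using the whole diagonal of a Gram matrix.

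Section 2 gives a spectral form of the QQD, and Section 3 presents the new bound. Section 4 shows that the bound is asymptotically exact. Section 5 extends $LB_2$, Section 6 gives examples, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. The qualitative-quantitative discrepancy

### 2.1. The expression and the known bound

Consider $p$ qualitative factors followed by $q$ quantitative factors, with $s_1,\dots,s_m\ge2$ levels, where $m=p+q$. Let $G=\mathbb Z_{s_1}\times\dots\times\mathbb Z_{s_m}$ and $N=|G|$. A design $D$ is a list of $n\ge2$ points $x_1,\dots,x_n\in G$. It is U-type if each column takes its levels equally often. The class of these designs is $\mathcal U(n,s_1\cdots s_m)$, and whenever it is used every $s_k$ divides $n$. The quantitative part is a Latin hypercube design (LHD) if $s_k=n$ for all $k>p$.

For $0\le d<s_k$, define $\kappa_k(0)=1$ and, for $d\ne0$,
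$$
\kappa_k(d)=\begin{cases}5/6,&k\le p,\\[2pt] 1-\dfrac{2d(s_k-d)}{3s_k^2},&k>p.\end{cases}
$$
Let $\kappa=\kappa_1\otimes\dots\otimes\kappa_m$, and put
$$
A=\Big(\frac32\Big)^m,\qquad I=\Big(\frac43\Big)^q\prod_{k\le p}\frac{5s_k+1}{4s_k}.
$$
The closed form of Zhang, Yang and Zhou (2021, Theorem 1) reads
$$
\mathrm{QQD}^2(D)=-I+\frac A{n^2}\sum_{i,j=1}^n\kappa(x_i-x_j).\tag{1}
$$
For $p=0$ it is the squared WD. Write $\mathbb E$ for the average over $G$. The full factorial design has the value
$$
F=-I+A\,\mathbb E\kappa=I\Big\{\prod_{k>p}\Big(1+\frac1{8s_k^2}\Big)-1\Big\},
$$
and no design on $G$ has a smaller one. The choice of design therefore affects only the excess over $F$.

Let $\Lambda_k=-\mathbb E\log\kappa_k$ and $\sigma_k^2=\operatorname{Var}(\log\kappa_k)$, and let $\Lambda=\sum_k\Lambda_k$ and $\sigma^2=\sum_k\sigma_k^2$. In this notation, the bound of their Theorem 3 is
$$
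LB_1=-I+\frac An+\frac{A(n-1)}n\exp\Big(-\frac{n\Lambda}{n-1}\Big).\tag{2}
$$

### 2.2. The spectral form of the kernel

For $h,z\in G$, let $\chi_h(z)=\exp(2\pi\mathrm i\sum_kh_kz_k/s_k)$. For $t>0$, define $w_t$ by
$$
\kappa(z)^t=\sum_{h\in G}w_t(h)\chi_h(z).
$$
Then $w_t(h)=\prod_kw_{t,k}(h_k)$, where
$$
w_{t,k}(h)=\frac1{s_k}\sum_{d=0}^{s_k-1}\kappa_k(d)^t\cos\frac{2\pi hd}{s_k}.
$$
Define $\nu_k(h)$ in the same way, with $\log\kappa_k$ in place of $\kappa_k^t$.

**Lemma 1.** *For every $k$ and $h\neq0$, we have $\nu_k(h)>0$. For every $t>0$, $w_{t,k}$ is a probability distribution on $\mathbb Z_{s_k}$ with positive entries.*

Thus every positive power of $\kappa$ is again a positive definite kernel.

## 3. A new lower bound of QQD

Write $y_+=\max\{y,0\}$. For $0<t\le1$, let
$$
\Psi(t)=\max_{\tau\ge0}\Big\{2\tau-n\tau^2+\sum_{h\in G}\big(w_{t/2}(h)-\tau\big)_+^2\Big\}.\tag{3}
$$
The choice $\tau=1/n$ shows that $\Psi(t)\ge1/n$.

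**Theorem 1.** *Every $n$-run design $D$ on $G$, U-type or not, satisfies $\mathrm{QQD}^2(D)\ge LB_3$, where*
$$
LB_3=-I+\frac An+\frac{A(n-1)}n\sup_{0<t\le1}\Big(\frac{n\Psi(t)-1}{n-1}\Big)^{1/t}.
$$
*For all parameters, $LB_3\ge\max\{LB_1,F\}$. Moreover, $LB_3>LB_1$ whenever $n-1>\Lambda^2/\sigma^2$, and in particular whenever*
$$
n-1>\sum_{k\le p}(s_k-1)+\sum_{k>p}\min\{s_k-1,\,7\}.\tag{4}
$$

Condition (4) holds for every unsaturated design, that is, when $n-1>\sum_k(s_k-1)$. For $p=0$, it also holds for every LHD with $n\ge7q+2$.

**Remark 1.** Both known benchmarks correspond to $\tau=0$: the limit $t\to0$ gives $LB_1$, and $t=1$ gives $F$. No optimization is needed in practice, since any pair $(t,\tau)$ for which the braces in (3) are at least $1/n$ gives a valid bound.

## 4. The connection between QQD and entropy

Let $Q^*$ be the minimum of $\mathrm{QQD}^2$ over $\mathcal U(n,s_1\cdots s_m)$. Abbreviate $v_k=w_{1/2,k}$, and define
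$$
H_k=-\sum_hv_k(h)\log v_k(h),\qquad V_k=\sum_hv_k(h)\log^2v_k(h),\qquad R_k=\frac1{\sum_hv_k(h)^2}=\frac1{\mathbb E\kappa_k}.
$$
Let $H=\sum_kH_k$, $V=\sum_kV_k$ and $R=\prod_kR_k$. Thus $H$ is the Shannon entropy of $w_{1/2}$, and $\log R$ is its Rényi entropy of order two.

**Theorem 2.** *For every $0<\alpha\le1$,*
$$
F+\frac An\Big(1-2^{1-\alpha}n^\alpha\prod_{k=1}^m\sum_hv_k(h)^{1+\alpha}\Big)\le LB_3\le Q^*\le F+\frac An.\tag{5}
$$
*In particular, if $\Delta=H-\log n>0$, then*
$$
LB_3\ge F+\frac An\Big(1-2\exp\big(-\tfrac12\min\{\Delta,\Delta^2/V\}\big)\Big).\tag{6}
$$
*The lower estimates of $LB_3$ do not require the $s_k$ to divide $n$.*

In the next two corollaries, $m\to\infty$ and the numbers of qualitative levels are bounded by a constant. The split $m=p+q$ is arbitrary. The symbol $\sim$ means that the ratio tends to one.

**Corollary 1.** *Let the numbers of quantitative levels be arbitrary.*

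*(i) If $(H-\log n)/\sqrt m\to\infty$, then $Q^*-F\sim LB_3-F\sim A/n$.*

*(ii) If $n\ge2R$ and $m$ is large, then $LB_1<F$. If in addition the quantitative part is an LHD, then $LB_1<0$.*

So $LB_1$ is informative only up to about $R$ runs, while $LB_3$ is asymptotically exact up to about $e^H$ runs. Table 1 lists the contribution of one factor to each range.

*Table 1. The values of $R_k$ and $e^{H_k}$.*

| Factor | $R_k$ | $e^{H_k}$ |
|---|---|---|
| either type, 2 levels | 1.091 | 1.196 |
| qualitative, 3 levels | 1.125 | 1.299 |
| qualitative, 4 levels | 1.143 | 1.368 |
| quantitative, 3 levels | 1.110 | 1.269 |
| quantitative, 4 levels | 1.116 | 1.306 |
| quantitative, $s_k\to\infty$ | 1.125 | $>1.4$ |

The constant $I$ is the squared discrepancy of the empty design, which is the usual reference value in high dimension.

**Corollary 2.** *Consider the classes $\mathcal U(n,s_1\cdots s_p\,n^q)$, whose quantitative part is an LHD.*

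*(i) Uniformly for $n\le1.19^p\,1.4^q$,*
$$
Q^*\sim LB_3\sim\frac1n\Big(\frac32\Big)^{p+q}.
$$

*(ii) For fixed $0<\varepsilon<1$, the smallest run size $n(\varepsilon)$ for which $Q^*\le\varepsilon^2I$ satisfies*
$$
n(\varepsilon)\sim\frac1{\varepsilon^2}\Big(\frac98\Big)^q\prod_{k\le p}\frac{6s_k}{5s_k+1}.
$$

From $LB_1$ one obtains only a lower estimate of $n(\varepsilon)$ with $1/(1+\varepsilon^2)$ in place of $1/\varepsilon^2$. The same factor $1/(1+\varepsilon^2)$ appears in the bound of Dick, Hinrichs and Pillichshammer (2020, Theorem 2) for the periodic $L_2$-discrepancy.

The next result limits any further extension of the range.

**Theorem 3.** *Let $p=0$ and $q\to\infty$, and let $n\ge1.84^q$ be prime. Then the minimum over $\mathcal U(n,n^q)$ satisfies $Q^*=o(A/n)$.*

**Remark 2.** The upper bound in (5) comes from a random U-type design, as in Fang and Ma (2001). Asymptotic optimality of random choices is known in other settings through linear programming. Examples are the exponent of the undetected error probability of binary codes (Ashikhmin and Barg, 1999) and the Gaussian core model (Cohn and de Courcy-Ireland, 2018). The former is related to the case where all factors have two levels, and we do not claim to enlarge the range known for that exponent. Theorem 2 gives the leading constant and covers arbitrary mixed levels.

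## 5. The balance pattern for arbitrary levels

For few factors, it is useful to exploit the fact that numbers of runs are integers. This idea underlies the balance pattern bound of Fang, Lu and Winker (2003) and the bound $LB_2$. It extends to all levels if level combinations are replaced by a discrete version of the wrap-around boxes of Hickernell (1998).

For $a\in G$ and $l=(l_1,\dots,l_m)$ with $1\le l_k\le s_k$, let $n(a,l)$ be the number of runs in the box $\prod_k\{a_k,\dots,a_k+l_k-1\}\subseteq G$. Its average over $a$ is $e_l=n\prod_k(l_k/s_k)$. Put
$$
B_l(D)=\frac1N\sum_{a\in G}\big(n(a,l)-e_l\big)^2,\qquad \theta_l=e_l-\lfloor e_l\rfloor.
$$
Define weights $b(l)=\prod_kb_k(l_k)$ as follows.

- For $k\le p$, let $b_k(1)=s_k/4$, $b_k(s_k)=5/4$, and $b_k(r)=0$ otherwise.
- For $k>p$, let $b_k(r)=1/s_k$ for $r<s_k$, and $b_k(s_k)=1+1/(2s_k)$.

**Theorem 4.** *Every $n$-run design $D$ on $G$ satisfies*
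$$
\mathrm{QQD}^2(D)=F+\frac1{n^2}\sum_lb(l)B_l(D)\ \ge\ LB_4:=F+\frac1{n^2}\sum_lb(l)\,\theta_l(1-\theta_l).
$$
*On $\mathcal U(n,s^p2^q)$, where $LB_2$ is defined, $LB_4=LB_2$.*

Hence $\max\{LB_3,LB_4\}$ is defined for all parameters and is never below either earlier bound.

**Corollary 3.** *Let $q=1$, let $s_1,\dots,s_p$ be pairwise coprime, and let $n$ be a common multiple of $s_1,\dots,s_{p+1}$. The U-type design with rows*
$$
\big(i\bmod s_1,\ \dots,\ i\bmod s_p,\ \lfloor is_{p+1}/n\rfloor\big),\qquad i=0,\dots,n-1,
$$
*attains $LB_4$ and is therefore a uniform design.*

## 6. Illustrative examples

**Example 1.** Take $n=64$, ten two-level qualitative factors and ten four-level quantitative factors. Here $\mathbb E\kappa=0.13944$ and $\Lambda=2.03507$, so $LB_1-F<0.05\,A/n$. Choose $t=1$ and $\tau=0.0088$ in (3). The values of $w_{1/2}$ above $\tau$ are $0.36739$, once, and $0.01673$, ten times. This gives $\Psi(1)>0.1418$ and $LB_3-F>0.15\,A/n$. The guaranteed excess over $F$ is more than tripled.

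**Example 2.** Take LHDs with $p=0$, $q=100$ and $n=10^6$. Then $LB_1\approx-0.09\,A/n$. The estimates (9) in the Appendix give $\sum_hv_k(h)^{3/2}<0.921$. With $\alpha=1/2$, (5) yields
$$
0.62\,A/n<Q^*<1.001\,A/n.
$$

**Example 3.** Zhang, Yang and Zhou (2021, Example 1) give a marginally coupled design in $\mathcal U(8,2\times8^2)$ with squared QQD $0.0164$. For this class $LB_1=0.0113$, and $LB_2$ does not apply. We have $F=0.00956$ and $\sum_lb(l)\theta_l(1-\theta_l)=0.3716$, so $LB_4>0.0153$. The new bound closes about four fifths of the gap.

## 7. Conclusion

The bound $LB_3$ contains the general bound of Zhang, Yang and Zhou (2021) as a limiting case and improves it strictly under the mild condition (4). With many factors, it gives the minimum QQD asymptotically up to an entropy threshold, and hence the number of runs needed for a prescribed uniformity. For few factors, $LB_4$ is a useful complement.

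We have not located the run size at which the formula $Q^*\sim A/n$ first fails. For LHDs, the critical exponential base lies between $1.4$ and $1.84$.

## Appendix

**Proof of Lemma 1.** Let $f\in C^2[0,1]$ satisfy $f(u)=f(1-u)$. Integrating by parts twice shows that its Fourier coefficients are
$$
c_j(f)=\int_0^1f(u)\cos(2\pi ju)\,du=\frac1{4\pi^2j^2}\int_0^1f''(u)(1-\cos2\pi ju)\,du,\qquad j\ne0.\tag{7}
$$
They are absolutely summable. Hence the $h$th Fourier coefficient of $d\mapsto f(d/s)$ on $\mathbb Z_s$ is $\sum_{j\equiv h\ (\mathrm{mod}\ s)}c_j(f)$.

For a quantitative factor, take $g(u)=\log\{1-\frac23u(1-u)\}$. With $y=u-\frac12$,
$$
g''(u)=\frac{5/2-2y^2}{(5/4+y^2)^2}>0.\tag{8}
$$
So $c_j(g)>0$ for $j\ne0$, and $\nu_k(h)>0$ for $h\ne0$. For a qualitative factor, $\nu_k(h)=s_k^{-1}\log(6/5)$ for $h\ne0$. In both cases,
$$
\kappa_k(d)^t=e^{-t\Lambda_k}\sum_{r\ge0}\frac{t^r}{r!}\Big(\sum_{h\ne0}\nu_k(h)e^{2\pi\mathrm ihd/s_k}\Big)^r.
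$$
All Fourier coefficients of the right side are positive, and their sum is $\kappa_k(0)^t=1$. ∎

**Proof of Theorem 1.** Fix $0<t\le1$ and write $w=w_{t/2}$. Let $X$ be the $N\times n$ matrix with entries $\sqrt{w(h)/n}\,\chi_h(x_i)$, and let $M=XX^*$. Then $M$ is Hermitian with diagonal $w$, trace $1$ and rank at most $n$. The $(i,j)$ entry of $X^*X$ is $\kappa(x_j-x_i)^{t/2}/n$, so
$$
\operatorname{tr}M^2=\operatorname{tr}(X^*X)^2=\frac1{n^2}\sum_{i,j}\kappa(x_i-x_j)^t.
$$

Let $P$ be the orthogonal projection onto the range of $M$, and let $\tau\ge0$. Since $P_{hh}\le1$, the $h$th diagonal entry of $M-\tau P$ is at least $w(h)-\tau$. Since $MP=M$ and $\operatorname{tr}P\le n$,
$$
\sum_h(w(h)-\tau)_+^2\le\operatorname{tr}(M-\tau P)^2\le\operatorname{tr}M^2-2\tau+n\tau^2.
$$
Thus $\operatorname{tr}M^2\ge\Psi(t)$. Removing the terms with $i=j$ and applying Jensen's inequality gives
$$
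\frac1{n(n-1)}\sum_{i\ne j}\kappa(x_i-x_j)\ge\Big(\frac1{n(n-1)}\sum_{i\ne j}\kappa(x_i-x_j)^t\Big)^{1/t}\ge\Big(\frac{n\Psi(t)-1}{n-1}\Big)^{1/t}.
$$
By (1), $\mathrm{QQD}^2(D)\ge LB_3$.

Next we compare the bounds. Taking $\tau=0$ and using Parseval's identity, $\Psi(t)\ge\mathbb E\kappa^t$. At $t=1$ this gives $LB_3\ge-I+A\Psi(1)\ge F$. As $t\to0$,
$$
\mathbb E\kappa^t=1-t\Lambda+\tfrac12t^2(\Lambda^2+\sigma^2)+O(t^3),
$$
and therefore
$$
\frac1t\log\frac{n\,\mathbb E\kappa^t-1}{n-1}=-\frac{n\Lambda}{n-1}+\frac{nt}{2(n-1)}\Big(\sigma^2-\frac{\Lambda^2}{n-1}\Big)+O(t^2).
$$
Comparison with (2) shows that $LB_3\ge LB_1$, with strict inequality if $n-1>\Lambda^2/\sigma^2$.

It remains to show that (4) is sufficient. By the Cauchy–Schwarz inequality, $\Lambda^2/\sigma^2\le\sum_k\Lambda_k^2/\sigma_k^2$. Since $\log\kappa_k(0)=0$, we have $\Lambda_k=\sum_{h\ne0}\nu_k(h)$. Also $\sigma_k^2=\sum_{h\ne0}\nu_k(h)^2$. Hence $\Lambda_k^2/\sigma_k^2\le s_k-1$.

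Now let $k>p$ and $s_k\ge3$. By (8), $g''$ decreases in $|y|$, while $\cos2\pi u$ increases in $|y|$ and has mean zero. So $\int_0^1g''(u)\cos2\pi u\,du\le0$. As $\int_0^1g''=4/3$, (7) gives $c_1(g)\ge1/(3\pi^2)$. Consequently
$$
\sigma_k^2\ge\nu_k(1)^2+\nu_k(-1)^2\ge\frac2{9\pi^4}.
$$
By convexity, $-\log(1-z)\le6z\log(6/5)$ on $[0,1/6]$. Since $\mathbb E(1-\kappa_k)\le1/9$, it follows that $\Lambda_k\le\frac23\log(6/5)$. Thus $\Lambda_k^2/\sigma_k^2\le2\pi^4\log^2(6/5)<7$. ∎

**Proof of Theorem 2.** Take $t=1$ and $\tau=1/n$, and put $y_h=nw_{1/2}(h)$. Since $n^{-2}\sum_hy_h^2=\mathbb E\kappa$,
$$
\Psi(1)\ge\mathbb E\kappa+\frac1n-\frac1{n^2}\sum_h\big\{y_h^2-(y_h-1)_+^2\big\}.
$$
For $y\ge0$,
$$
y^2-(y-1)_+^2\le\min\{y^2,2y\}\le2^{1-\alpha}y^{1+\alpha}.
$$
The first inequality in (5) now follows from $LB_3\ge-I+A\Psi(1)$ and the product form of $w_{1/2}$. The second is Theorem 1.

For the third, permute $m$ balanced columns independently and uniformly at random. For $i\ne j$, the expectation of $\kappa_k(x_{ik}-x_{jk})$ is $(n\,\mathbb E\kappa_k-1)/(n-1)$, which lies in $(0,\mathbb E\kappa_k]$. By independence and (1), the expected squared QQD is at most $-I+A/n+A\,\mathbb E\kappa=F+A/n$.

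Finally, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so
$$
\sum_hv_k(h)^{1+\alpha}\le1-\alpha H_k+\tfrac12\alpha^2V_k\le\exp\big(-\alpha H_k+\tfrac12\alpha^2V_k\big).
$$
The subtracted term in (5) is therefore at most $2\exp(-\alpha\Delta+\alpha^2V/2)$. The choice $\alpha=\min\{1,\Delta/V\}$ gives (6). ∎

Corollaries 1 and 2 need estimates that are uniform in the number of levels.

**Lemma 2.** *(a) For every factor, $H_k>\log R_k\ge\log(12/11)$.*

*(b) For a qualitative factor, $v_k(1)=(1-\sqrt{5/6})/s_k$ and $H_k>0.179$.*

*(c) There are absolute constants $V_0$ and $n_0$ such that, for a quantitative factor, $v_k(1)>0.014$ and $V_k\le V_0$, and $H_k>0.338$ whenever $s_k\ge n_0$.*

*Proof.* (a) The distribution $v_k$ is not uniform, because $\kappa_k$ does not vanish. So $H_k>\log R_k$ by Jensen's inequality. The mean $\mathbb E\kappa_k$ equals $(5s_k+1)/(6s_k)$ or $\frac89\{1+1/(8s_k^2)\}$, and both are at most $11/12$.

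(b) Direct computation gives $v_k(h)=(1-\sqrt{5/6})/s_k$ for $h\ne0$. Hence $0.04356<1-v_k(0)<1/2$. So $H_k$ is at least the binary entropy of $0.04356$, which exceeds $0.179$.

(c) Let $\phi(u)=\{1-\frac23u(1-u)\}^{1/2}$ and $\omega_j=c_j(\phi)$. Then $v_k(h)=\sum_{j\equiv h}\omega_j$ and $\sum_j\omega_j=1$. We have $\phi''=\frac59\phi^{-3}$ and $5/6\le\phi^2\le1$. Direct integration and (7) give
$$
\omega_0=\frac12+\frac5{2\sqrt6}\operatorname{arsinh}\frac1{\sqrt5}=0.94244\ldots,\qquad \frac{0.01407}{j^2}\le\omega_j\le\frac{0.0185}{j^2}\quad(j\ne0).\tag{9}
$$
In particular, $v_k(1)\ge\omega_1>0.014$. The function $z^{1/4}\log^2z$ is bounded on $(0,1]$, and subadditivity gives $\sum_hv_k(h)^{3/4}\le\sum_j\omega_j^{3/4}<\infty$. This bounds $V_k$.

As $s_k\to\infty$, $v_k(j)\to\omega_j$ for each fixed integer $j$. By Fatou's lemma and (9),
$$
\begin{aligned}
\liminf H_k&\ge-\omega_0\log\omega_0+(1-\omega_0)\log\frac1{0.0185}+4(0.01407)\sum_{j\ge1}\frac{\log j}{j^2}\\
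&>0.0558+0.2296+0.0527>0.338,
\end{aligned}
$$
where $\sum_{j\ge1}j^{-2}\log j=0.93754\ldots$. ∎

When the quantitative part is an LHD, the inequality $(1+z)^q-1\le qz(1+z)^q$ for $z\ge0$ and Lemma 2(a) give
$$
0\le F\le\frac{qA}{8n^2R}=o(A/n)\qquad(m\to\infty),\tag{10}
$$
uniformly in $n$.

**Proof of Corollary 1.** By Lemma 2(c) and the bound on the qualitative levels, $V=O(m)$. Part (i) follows from (5) and (6).

For (ii), Jensen's inequality gives
$$
e^{-\Lambda_k}\le(\mathbb E\kappa_k^{1/2})^2=v_k(0)^2\le R_k^{-1}-v_k(1)^2.
$$
By Lemma 2, $v_k(1)$ is bounded away from zero, so $e^{-\Lambda}=o(1/R)$. For $n\ge2R$, (2) yields
$$
LB_1\le F+A\Big(\frac1n+e^{-\Lambda}-\frac1R\Big)\le F-\Big(\frac12-o(1)\Big)\frac AR.
$$
For an LHD, (10) and $n\ge2R$ give $F=o(A/R)$, so the right side is negative. ∎

**Proof of Corollary 2.** If $n<n_0$, then $\Delta\ge m\log(12/11)-\log n_0$. If $n_0\le n\le1.19^p1.4^q$, then $\Delta\ge0.001m$ by Lemma 2, because $\log1.19<0.174$ and $\log1.4<0.337$. Part (i) follows from Corollary 1(i) and (10).

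For (ii), note that $A/I=(9/8)^q\prod_{k\le p}R_k$, where $R_k=6s_k/(5s_k+1)$. Only finitely many numbers of qualitative levels occur, and $0.338>\log(9/8)$. By Lemma 2, there is $c>0$ such that $H\ge\log(A/I)+cm$ whenever $n\ge n_0$. The case $n<n_0$ was treated above. Hence $Q^*\sim A/n$ uniformly for $n\le2\varepsilon^{-2}A/I$. The admissible run sizes have bounded gaps and $A/I\to\infty$, so $n(\varepsilon)\sim\varepsilon^{-2}A/I$. ∎

**Proof of Theorem 3.** We use the standard averaging argument for lattice rules; see Sloan and Woźniakowski (2001). Choose $a$ uniformly from $\{1,\dots,n-1\}^q$. The points $ia\bmod n$, $0\le i<n$, form an LHD. By (1), its squared QQD is $F+AS(a)$, where
$$
S(a)=\sum_{h\ne0,\ h\cdot a\equiv0\ (\mathrm{mod}\ n)}w_1(h).
$$
Since $n$ is prime, each $h\neq0$ occurs in this sum with probability at most $1/(n-1)$.

The function $1-\frac23u(1-u)$ has Fourier coefficients $8/9$ at $j=0$ and $1/(3\pi^2j^2)$ at $j\ne0$. For $1/2<\lambda<1$, subadditivity of $z^\lambda$ shows that the mean of $S(a)^\lambda$ is at most $Z(\lambda)^q/(n-1)$, where
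$$
Z(\lambda)=(8/9)^\lambda+2\zeta(2\lambda)(3\pi^2)^{-\lambda}.
$$
Now $Z(1)=1$ and
$$
-Z'(1)=\frac89\log\frac98+\frac19\log(3\pi^2)+\frac4{3\pi^2}\sum_{j\ge1}\frac{\log j}{j^2}<0.608<\log1.838.
$$
So we can fix $\lambda<1$ with $Z(\lambda)\le1.838^{1-\lambda}$. For some $a$,
$$
nS(a)\le2^{1/\lambda}\big(1.838^q/n\big)^{(1-\lambda)/\lambda}\to0.
$$
Together with (10), this proves the claim. ∎

**Proof of Theorem 4.** Consider a quantitative factor with $s$ levels, and two levels with difference $d\in\{0,\dots,s-1\}$. For $r<s$, the number of cyclic intervals of length $r$ containing both is $(r-d)_++(r-s+d)_+$. The sum of these numbers over $1\le r<s$ is
$$
\binom{s-d}2+\binom d2=\binom s2-d(s-d).
$$
Let $\rho_r$ be the probability that an interval of length $r$ with a uniform starting point contains both levels. Then
$$
\sum_rb_k(r)\rho_r=\frac1{s^2}\Big\{\binom s2-d(s-d)\Big\}+1+\frac1{2s}=\frac32\kappa_k(d).
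$$
For a qualitative factor, the left side is $\frac54+\frac14\mathbf 1\{d=0\}$, which is again $\frac32\kappa_k(d)$. Multiplying over the factors gives
$$
A\kappa(x-y)=\sum_l\frac{b(l)}N\,\#\{a\in G:\text{the box }(a,l)\text{ contains }x\text{ and }y\}.
$$

Summing over all ordered pairs of runs gives $A\sum_{i,j}\kappa(x_i-x_j)=\sum_lb(l)\{B_l(D)+e_l^2\}$. Averaging over $x,y\in G$ gives $A\,\mathbb E\kappa=n^{-2}\sum_lb(l)e_l^2$. With (1), these prove the identity.

An integer-valued variable $Y$ with mean $e_l$ satisfies $(Y-\lfloor e_l\rfloor)(Y-\lfloor e_l\rfloor-1)\ge0$. Its variance is thus at least $\theta_l(1-\theta_l)$, with equality if $Y\in\{\lfloor e_l\rfloor,\lceil e_l\rceil\}$. This proves the bound.

On $\mathcal U(n,s^p2^q)$, each $l$ with $b(l)>0$ has $k_1$ qualitative and $k_2$ quantitative coordinates equal to $1$, and the others maximal. Let $T=s^{k_1}2^{k_2}$ and $r=n\bmod T$. Then
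$$
b(l)\,\theta_l(1-\theta_l)=\Big(\frac54\Big)^m\Big(\frac15\Big)^{k_1+k_2}r\Big(1-\frac rT\Big).
$$
There are $\binom p{k_1}\binom q{k_2}$ such $l$, and summing gives the expression of $LB_2$. ∎

**Proof of Corollary 3.** A box with $b(l)>0$ fixes the levels of some qualitative factors and leaves the others free. By the Chinese remainder theorem, this restricts $i$ to one residue class modulo the product $T$ of their numbers of levels, and $T$ divides $n$. The last coordinate restricts $i$ to $nl_{p+1}/s_{p+1}$ cyclically consecutive values. Hence the box contains $\lfloor e_l\rfloor$ or $\lceil e_l\rceil$ runs, and equality holds in Theorem 4. ∎

## References

Ashikhmin, A., Barg, A. (1999). Binomial moments of the distance distribution: bounds and applications. *IEEE Trans. Inform. Theory* 45.

Bilyk, D., Nagel, N., Ruohoniemi, I. (2026). Minimizing point configurations for tensor product energies on the torus. *Constr. Approx.* 64.

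Boyvalenkov, P. G., Dragnev, P. D., Hardin, D. P., Saff, E. B., Stoyanova, M. M. (2017). Energy bounds for codes and designs in Hamming spaces. *Des. Codes Cryptogr.* 82.

Casazza, P. G., Fickus, M., Kovačević, J., Leon, M. T., Tremain, J. C. (2006). A physical interpretation of tight frames. In *Harmonic Analysis and Applications*. Birkhäuser.

Chatterjee, K., Li, Z., Qin, H. (2012). Some new lower bounds to centered and wrap-round $L_2$-discrepancies. *Statist. Probab. Lett.* 82.

Cohn, H., de Courcy-Ireland, M. (2018). The Gaussian core model in high dimensions. *Duke Math. J.* 167.

Deng, X., Hung, Y., Lin, C. D. (2015). Design for computer experiments with qualitative and quantitative factors. *Statist. Sinica* 25.

Dick, J., Hinrichs, A., Pillichshammer, F. (2020). A note on the periodic $L_2$-discrepancy of Korobov's $p$-sets. arXiv:2001.01973.

Fang, K.-T., Lu, X., Winker, P. (2003). Lower bounds for centered and wrap-around $L_2$-discrepancies and construction of uniform designs by threshold accepting. *J. Complexity* 19.

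Fang, K.-T., Ma, C.-X. (2001). Wrap-around $L_2$-discrepancy of random sampling, Latin hypercube and uniform designs. *J. Complexity* 17.

Fang, K.-T., Tang, Y., Yin, J. (2005). Lower bounds for wrap-around $L_2$-discrepancy and constructions of symmetrical uniform designs. *J. Complexity* 21.

Hickernell, F. J. (1998). Lattice rules: how well do they measure up? In *Random and Quasi-Random Point Sets*. Springer.

Hinrichs, A., Kritzinger, R., Pillichshammer, F. (2021). Extreme and periodic $L_2$ discrepancy of plane point sets. *Acta Arith.* 199.

Krieg, D., Vybíral, J. (2023). New lower bounds for the integration of periodic functions. arXiv:2302.02639.

Nagel, N. (2025). On the $L_2$-discrepancy of Latin hypercubes. arXiv:2502.20828.

Nagel, N. (2026). Equilateral sets in product spaces. arXiv:2612.43624.

Sloan, I. H., Woźniakowski, H. (2001). Tractability of multivariate integration for weighted Korobov classes. *J. Complexity* 17.

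Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20.

Zhang, M., Yang, F., Zhou, Y.-D. (2021). Uniformity criterion for designs with both qualitative and quantitative factors. arXiv:2101.02416.

Zhou, Y.-D., Ning, J.-H. (2008). Lower bounds of the wrap-around $L_2$-discrepancy and relationships between MLHD and uniform design with a large size. *J. Statist. Plann. Inference* 138.
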